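# SHORT MIXTURES OF POORLY CONVEX FUNCTIONS WITHOUT SEMICONTINUITY OR COMPACTNESS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Radzik extended the Bohnenblust–Karlin–Shapley theorem to pairwise poorly convex families of lower semicontinuous functions on compact convex subsets of $\mathbb R^n$. We prove a version which needs neither semicontinuity nor compactness. Let the convex combinations of any two members of a family be quasi-convex on a convex set in $\mathbb R^n$. If finitely many relatively open sets cover this set, and on each of them some integral average of the family is at least $c$, then a convex combination of $n+1$ members is at least $c$ everywhere. The condition is also necessary, and the result extends to sums of such families in separate groups of variables. For finite families satisfying Radzik's assumptions we also obtain a substitute for subgradients. An application to the supports of Nash equilibria is given.

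2020 *Mathematics Subject Classification*: 26B25, 49J35, 52A35, 91A10.

*Key words and phrases*: poorly convex function, quasi-convexity, theorem of the alternative, Borsuk–Ulam theorem, Nash equilibrium.

**1. Introduction.** Bohnenblust, Karlin and Shapley (1950) showed that if a family of continuous convex functions on a compact convex set in $\mathbb R^n$ has a positive supremum at every point, then some convex combination of $n+1$ of its members is positive. Theorems of the alternative with no bound in terms of the dimension were given by Fan, Glicksberg and Hoffman (1957) for convex functions, by Jeyakumar, Oettli and Natividad (1993) for maps with quasi-convex lower semicontinuous scalarizations, and by Páles (2021) for functions convex with respect to a binary operation.

The bound $n+1$ was carried over to poorly convex functions by Radzik (2014) for $n=1$, and then by Radzik (2020) for all $n$. Theorem 14 of the latter paper, which we call *Radzik's theorem*, is the closest earlier result. It concerns a pairwise poorly convex family $\{f_\alpha\}$ of lower semicontinuous functions on a compact convex set $\mathbb U\subset\mathbb R^n$ with $\sup_\alpha f_\alpha(u)>0$ for all $u$. It provides a convex combination of $n+1$ members which is positive on $\mathbb U$.

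In Radzik's proof, Helly's theorem selects $n+1$ functions with a positive maximum, and the minimax theorem of Sion (1958) supplies the coefficients. Without semicontinuity this method fails, because poorly convex functions with a positive maximum need not have a positive convex combination, even if they form a pairwise poorly convex family.

We show that the bound $n+1$ nevertheless survives once the pointwise hypothesis is replaced by a local one, which is necessary and sufficient. Our main result, Theorem 4, improves on Radzik's theorem in three respects.

- The functions need not be semicontinuous, and $\mathbb U$ may be any convex set.
- The reduction is exact. Every lower bound for an integral average of the family is attained, with no loss, by a convex combination of $n+1$ members. No compactness of the family is assumed.
- Pairwise poor convexity is weakened to quasi-convexity of two-term convex combinations. Sums of such families in separate groups of variables are allowed as well, although they need not be quasi-convex.

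Section 2 contains the definitions. In Section 3 we treat finite families by means of the Borsuk–Ulam theorem. In Section 4 we strengthen the conclusion for finite families under Radzik's own assumptions. The main theorem is proved in Section 5, and Section 6 shows the limits of our results on four examples. Section 7 deals with equilibria of $N$-person games.

**2. Preliminary notions and definitions.** All functions are real-valued, and inequalities between vectors are understood coordinatewise.

DEFINITION 1. A family $\mathcal T$ of functions on a convex set is *pairwise poorly convex* if for any $f,g\in\mathcal T$, any points $a\ne b$ of the set and any $w$ in the open segment $(a,b)$, there is $p\in(0,1)$ such that

$$h(w)\le p\,h(a)+(1-p)\,h(b)\tag{1}$$

for both $h=f$ and $h=g$. If this holds with $p\in[0,1]$, we call $\mathcal T$ *pairwise quasi-convex*.

The first notion is Radzik's. The second says that each pair $(f,g)$ is naturally quasi-convex in the sense of Tanaka (1994).

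DEFINITION 2. A *mixture* of $\mathcal T$ is a finite convex combination of its members. It is a *$k$-mixture* if at most $k$ members are used. An *average* of $\mathcal T$ is a function

$$g(u)=\int_0^1h_t(u)\,dt,$$

where $h_t\in\mathcal T$ for $t\in[0,1]$, and $t\mapsto h_t(u)$ is Lebesgue integrable for each $u$.

Mixtures are averages, and so are mixtures of averages. If the index $\alpha$ runs over a Borel subset of a Polish space, then every well defined integral $\int f_\alpha\,d\nu(\alpha)$ against a Borel probability measure is an average, since $\nu$ is an image of Lebesgue measure.

The following facts are essentially known. For the passage from pairs to larger families, compare Quah and Strulovici (2012) and Lemma 2 of Radzik (2020).

PROPOSITION 1.

(a) *Let all mixtures of $f_1,\dots,f_m$ be quasi-convex, and put $F=(f_1,\dots,f_m)$. If $w\in\operatorname{conv}\{a_1,\dots,a_k\}$, then $F(w)\le\sum_l p_lF(a_l)$ for some probability vector $p$.*

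(b) *A family is pairwise quasi-convex if and only if its 2-mixtures are quasi-convex. In that case the functions $g+c$, with $g$ an average and $c\in\mathbb R$, also form a pairwise quasi-convex family.*

*Proof.* (a) For every probability vector $\lambda$ we have $\max_l\lambda\cdot(F(a_l)-F(w))\ge0$. The minimax theorem for matrix games gives $p$.

(b) Sufficiency follows from (a). Conversely, fix $a,b,w$. For each member $h$, the numbers $p\in[0,1]$ satisfying (1) form a closed interval. Any two of these intervals meet, so all of them have a common point $p$. With this $p$, inequality (1) is preserved by integration and by adding constants. It also implies $h(w)\le\max\{h(a),h(b)\}$. ■

From now on,

$$\mathbb U=U_1\times\dots\times U_s\subset\mathbb R^n,\qquad n=n_1+\dots+n_s,$$

where each $U_i\subset\mathbb R^{n_i}$ is nonempty and convex.

DEFINITION 3. A family $\{f_\alpha\}$ on $\mathbb U$ is *admissible* if

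$$f_\alpha(u)=f_\alpha^1(u_1)+\dots+f_\alpha^s(u_s),$$

where for each $i$ the family $\{f^i_\alpha\}_\alpha$ is pairwise quasi-convex on $U_i$.

For $s=1$ this is just pairwise quasi-convexity, so every pairwise poorly convex family is admissible. For $s=2$ an admissible family may contain $\sqrt{u_1}+\sqrt{u_2}$ on $[0,1]^2$, which is not quasi-convex.

REMARK 1. The averages of an admissible family again form an admissible family. Indeed, fix $u^0\in\mathbb U$. By moving constants between the summands we can arrange that $f_\alpha^i(u_i^0)=f_\alpha(u^0)/s$. Then $f^i_\alpha(u_i)$ is a fixed linear combination of two values of $f_\alpha$. Hence averages can be taken summand by summand, and Proposition 1(b) applies.

**3. Finite admissible families.** In this section $\{f_1,\dots,f_m\}$ is admissible and $F=(f_1,\dots,f_m)$. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^m$, with relative interior $\Delta^\circ$ and relative boundary $\partial\Delta$. For $\lambda\in\Delta$ put

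$$f_\lambda=\sum_j\lambda_jf_j,\qquad v(\lambda)=\inf_{\mathbb U}f_\lambda\in[-\infty,\infty).$$

The function $v$ is concave. Our first theorem says that it is determined by its values at $(n+1)$-mixtures.

**THEOREM 1.** *If $v(\lambda)>-\infty$, then there are finitely many $\lambda^k\in\Delta$, each with at most $n+1$ nonzero coordinates, and numbers $t_k>0$ with sum $1$, such that*

$$\lambda=\sum_kt_k\lambda^k,\qquad v(\lambda)=\sum_kt_k\,v(\lambda^k).$$

*In particular, $v(\lambda^k)\ge v(\lambda)$ for some $k$.*

We need two lemmas. The first adapts the selection argument of Browder (1968). The second applies the Borsuk–Ulam theorem to the boundary of a simplex, in the spirit of Bajmóczy and Bárány (1979). That theorem states that a continuous map from the sphere $S^d$ to $\mathbb R^k$, $k\le d$, takes equal values at some pair of antipodal points.

LEMMA 1. *If $b:\Delta\to\mathbb R$ is continuous and $v<b$, then there is a continuous map $\phi:\Delta\to\mathbb U$ with $f_\lambda(\phi(\lambda))<b(\lambda)$ for all $\lambda$.*

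*Proof.* The open sets $\{\lambda:f_\lambda(u)<b(\lambda)\}$, $u\in\mathbb U$, cover $\Delta$. Take a finite subcover, given by points $u^k$, and a subordinate partition of unity $(\theta_k)$. If $s=1$, then $f_\lambda$ is quasi-convex, and $\phi(\lambda)=\sum_k\theta_k(\lambda)u^k$ has the required property.

In general, put $b_i(\lambda)=\sum_k\theta_k(\lambda)f^i_\lambda(u^k_i)+\varepsilon$. Since $\Delta$ is compact, $\sum_ib_i<b$ for small $\varepsilon>0$. Also $\inf f_\lambda^i<b_i(\lambda)$. It remains to apply the case $s=1$ in each factor. ■

LEMMA 2. *Let $r\ge0$, $z_1,\dots,z_m\in\mathbb R^r$ and $m\ge n+r+2$. If $\lambda^*\in\Delta^\circ$ and $v(\lambda^*)>-\infty$, then there are $\lambda',\lambda''\in\partial\Delta$ and $t\in(0,1)$ such that*

$$\lambda^*=t\lambda'+(1-t)\lambda'',\qquad v(\lambda^*)=t\,v(\lambda')+(1-t)\,v(\lambda''),\tag{2}$$

$$\operatorname{conv}\{z_j:\lambda'_j=0\}\cap\operatorname{conv}\{z_j:\lambda''_j=0\}\ne\emptyset.\tag{3}$$

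*Proof.* Choose $w_1,w_2,\ldots\in\mathbb U$ such that the vectors $F(w_l)$ are dense in $F(\mathbb U)$. The continuous functions

$$b_k(\lambda)=\min_{l\le k}f_\lambda(w_l)+1/k$$

exceed $v$ and decrease to $v$. Let $\phi_k$ correspond to $b_k$ by Lemma 1. On $\partial\Delta$ define the continuous map

$$\chi_k(\lambda)=\frac{\sum_j(1/k-\lambda_j)^+z_j}{\sum_j(1/k-\lambda_j)^+}.$$

Radial projection from $\lambda^*$ identifies $\partial\Delta$ with $S^{m-2}$. The Borsuk–Ulam theorem, applied to $(\phi_k,\chi_k):\partial\Delta\to\mathbb R^{n+r}$, gives $\sigma^k,\tau^k\in\partial\Delta$ and $t_k\in(0,1)$ with

$$\lambda^*=t_k\sigma^k+(1-t_k)\tau^k,\quad \phi_k(\sigma^k)=\phi_k(\tau^k),\quad\chi_k(\sigma^k)=\chi_k(\tau^k).$$

Evaluating $f_{\lambda^*}$ at the common value of $\phi_k$, we get

$$v(\lambda^*)\le t_k\,b_l(\sigma^k)+(1-t_k)\,b_l(\tau^k)\qquad\text{for }l\le k.$$

Pass to a subsequence along which $(\sigma^k,\tau^k,t_k)\to(\lambda',\lambda'',t)$. Then $0<t<1$, because $\lambda^*\notin\partial\Delta$. Letting first $k\to\infty$ and then $l\to\infty$ yields $v(\lambda^*)\le tv(\lambda')+(1-t)v(\lambda'')$. Concavity gives the reverse inequality, so (2) holds.

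If $\lambda'_j>0$, then $\sigma^k_j>1/k$ for all large $k$ in the subsequence, and similarly for $\lambda''$. For such $k$, the common value of $\chi_k$ lies in both sets in (3). ■

*Proof of Theorem 1.* We use induction on the number of nonzero coordinates of $\lambda$. If it exceeds $n+1$, apply Lemma 2 with $r=0$ to the functions which occur in $f_\lambda$. By (2), both $v(\lambda')$ and $v(\lambda'')$ are finite, and the inductive hypothesis applies to $\lambda'$ and $\lambda''$. ■

A positive function may have infimum zero, and then Theorem 1 does not preserve positivity. In fact $2n$ functions can be necessary for that purpose (Example 3). Condition (3) gives an upper bound which is larger by one.

**THEOREM 2.** *If a pairwise quasi-convex family on a convex set $\mathbb U\subset\mathbb R^n$ has a mixture which is positive at every point, then it has a $(2n+1)$-mixture with this property.*

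*Proof.* Let $f_{\lambda^*}>0$ involve the least possible number $m$ of members, and suppose that $m\ge2n+2$. No $f_\lambda$ with $\lambda\in\partial\Delta$ is positive everywhere, so $v\le0$ on $\partial\Delta$.

Consider the convex sets $K_j=\{\lambda\in\Delta:\lambda_j=0,\ f_\lambda\ge0\}$. If $K_j\ne\emptyset$, take $\kappa$ in its relative interior and a zero $z_j\in\mathbb U$ of $f_\kappa$. The affine function $\lambda\mapsto f_\lambda(z_j)$ is nonnegative on $K_j$ and vanishes at $\kappa$, so it vanishes on $K_j$. If $K_j=\emptyset$, choose $z_j\in\mathbb U$ arbitrarily.

Apply Lemma 2 with $r=n$. Since $v(\lambda^*)\ge0$, (2) forces $v(\lambda')=v(\lambda'')=0$. Thus $f_{\lambda'}(z_j)=0$ whenever $\lambda_j'=0$, and likewise for $\lambda''$. By quasi-convexity, $f_{\lambda'}$ and $f_{\lambda''}$ are both nonpositive at a point of the intersection (3). So is $f_{\lambda^*}$, a contradiction. ■

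**4. Finite families of lower semicontinuous poorly convex functions.** For convex functions on $\mathbb R^n$, a minimizer of one mixture also minimizes all mixtures satisfying $n$ linear equations, whose coefficients are subgradients. This fact is exploited by Ramaswamy and Agarwal (2016) and by Finocchiaro, Frongillo and Waggoner (2021, Lemma 11). Poorly convex functions need not have subgradients, but the conclusion remains true. We keep the notation of Section 3.

**THEOREM 3.** *Let $\{f_1,\dots,f_m\}$ be a pairwise poorly convex family of lower semicontinuous functions on a compact convex set $\mathbb U\subset\mathbb R^n$. Let $\lambda^*\in\Delta^\circ$, and let $u^*$ minimize $f_{\lambda^*}$. Then there are $a_1,\dots,a_m\in\mathbb R^n$ with $\sum_j\lambda_j^*a_j=0$ such that $u^*$ minimizes $f_\lambda$ for every $\lambda\in\Delta$ with $\sum_j\lambda_ja_j=0$.*

REMARK 2. If $f_{\lambda^*}>0$, then every $\lambda\in\Delta$ solving the linear system $\sum_j\lambda_ja_j=0$, $f_\lambda(u^*)>0$ gives a positive mixture. Maximizing $f_\lambda(u^*)$ at a vertex of the polytope defined by the equations, we obtain a positive $(n+1)$-mixture as one particular solution.

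*Proof of Theorem 3.* Finitely many pairwise intersecting subintervals of $(0,1)$ have a common point. Hence for given $a,b,w$, a single $p\in(0,1)$ serves in (1) for all mixtures.

Let $d=\max\{m-1-n,0\}$, and let $\mathcal L$ be the compact space of $d$-dimensional affine subspaces of $\operatorname{aff}\Delta$ through $\lambda^*$. It is enough to find $L\in\mathcal L$ such that

$$v\text{ is affine on }L\cap\Delta^\circ.\tag{4}$$

Indeed, $L$ is given in $\operatorname{aff}\Delta$ by an equation $\sum_j\lambda_ja_j=0$ with $a_j\in\mathbb R^n$. The nonnegative affine function $f_\lambda(u^*)-v(\lambda)$ on $L\cap\Delta^\circ$ vanishes at $\lambda^*$, hence identically. The inequalities $f_\lambda(u^*)\le f_\lambda(u)$ then extend to $L\cap\Delta$ by continuity in $\lambda$. We may assume $d>0$.

STEP 1: *Reductions.* The finite concave function $v$ is continuous on $\Delta^\circ$ and differentiable on a dense subset. Property (4) passes to limits of pairs $(\lambda^*,L)$, so we may assume that $v$ is differentiable at $\lambda^*$.

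Put $g=f_{\lambda^*}$. For every minimizer $u$ of $g$, the function $\lambda\mapsto\lambda\cdot F(u)$ is the tangent to $v$ at $\lambda^*$. Hence $F$ has the same value at all minimizers. After subtracting constants and translating $\mathbb U$, we may assume that $g\ge0$, that $0\in\mathbb U$ is a minimizer, and that $F=0$ at every minimizer.

We seek $L$ such that $f_\lambda\ge0$ for all $\lambda\in L\cap\Delta^\circ$. By compactness of $\mathcal L$ it suffices, for given $\delta>0$ and $z_1,\dots,z_k\in\mathbb U$, to satisfy the closed condition

$$f_\lambda(z_l)\ge-2\delta\qquad\text{for }\lambda\in L\cap\Delta^\circ,\ l\le k.\tag{5}$$

Discard the points with $F(z_l)\ge0$; we may assume that some remain. Each remaining $F(z_l)$ has a negative coordinate. It also has a positive one, since $g(z_l)\ge0$. Put $Q=\operatorname{conv}\{0,z_1,\dots,z_k\}$. From now on we work in the linear span of $Q$.

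STEP 2: *Upper estimates.* If $f_j(b)<f_j(a)$ for some $j$, then

$$\limsup_{\eta\downarrow0}f_i((1-\eta)a+\eta b)\le f_i(a)\qquad\text{for all }i.\tag{6}$$

Indeed, $F((1-\eta)a+\eta b)\le F(a)+q_\eta(F(b)-F(a))$ with $q_\eta\in(0,1)$, and lower semicontinuity of $f_j$ forces $q_\eta\to0$.

Taking $a=0$, $b=z_l$ and using quasi-convexity, we obtain

$$\lim_{t\downarrow0}\ \sup_{tQ}f_i=0\qquad\text{for all }i.\tag{7}$$

Fix $R=tQ$ with $t\in(0,1)$ so small that for each $l$ some $j$ satisfies $\sup_Rf_j<f_j(z_l)$. Apply (6) with $a=z_l$ and with $b$ running over the vertices of $R$. By quasi-convexity, for all small $\eta>0$,

$$f_i\le f_i(z_l)+\delta\quad\text{on }(1-\eta)z_l+\eta R,\qquad\text{for all }i,l.\tag{8}$$

STEP 3: *Smoothing.* The functions $f_j$ are Borel and bounded on $Q$; extend them by zero outside $Q$. Take a smooth probability density $\rho$ supported in the interior of $R$, and define the smooth functions

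$$f_j^\eta(u)=\int f_j((1-\eta)u+\eta w)\rho(w)\,dw,\qquad g^\eta=\sum_j\lambda^*_jf_j^\eta.$$

Let $u_\eta$ minimize $g^\eta$ on $Q$. Along some sequence $\eta\to0$ we have $u_\eta\to u'$. By lower semicontinuity and (7),

$$g(u')\le\liminf g^\eta(u_\eta)\le\limsup g^\eta(0)\le0.$$

Thus $F(u')=0$. Using lower semicontinuity once more, fix $\eta$ such that (8) holds and all $f_j>-\delta$ on $R_\eta=(1-\eta)u_\eta+\eta R$. Put $\gamma_j=\nabla f_j^\eta(u_\eta)$, and choose $L\in\mathcal L$ on which $\sum_j\lambda_j\gamma_j$ is constant.

STEP 4: *Verification of (5).* Suppose that $f_\lambda(z_l)<-2\delta$ for some $\lambda\in L\cap\Delta^\circ$, and put $e=(1-\eta)(z_l-u_\eta)$. Then $f_\lambda>-\delta$ on $R_\eta$, whereas $f_\lambda<-\delta$ on $R_\eta+e$ by (8). In particular $e\ne0$.

Let $x$ and $x'=x+\tau e$, $\tau>0$, belong to $R_\eta$. Since $x'$ lies strictly between $x$ and $x'+e$, for some $p\in(0,1)$ we have

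$$f_\lambda(x')\le pf_\lambda(x)+(1-p)f_\lambda(x'+e)<pf_\lambda(x)+(1-p)f_\lambda(x').$$

Hence $f_\lambda$ is strictly decreasing in the direction $e$ on $R_\eta$. Let $\tilde\rho$ be the image of the density $\rho$ under $w\mapsto(1-\eta)u_\eta+\eta w$. Then

$$\sum_j\lambda_j\gamma_j\cdot e=-(1-\eta)\int f_\lambda\,\partial_e\tilde\rho\,dx<0.$$

To see the sign, integrate by parts on each line parallel to $e$. This gives the Stieltjes integral $\int\tilde\rho\,df_\lambda$, which is negative if the line meets $\{\tilde\rho>0\}$ and zero otherwise.

On the other hand, $\sum_j\lambda_j\gamma_j\cdot e=\nabla g^\eta(u_\eta)\cdot e\ge0$, by the choice of $L$ and $u_\eta$. This contradiction proves (5). ■

**5. Main theorem on admissible families.** We return to arbitrary convex sets, and the family may now be infinite.

**THEOREM 4.** *Let $\mathcal T$ be an admissible family on $\mathbb U\subset\mathbb R^n$; for example, let it be any pairwise poorly convex family on a nonempty convex set. For each $c\in\mathbb R$ the following conditions are equivalent:*

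(i) *there are finitely many relatively open sets $W_1,\dots,W_q$ covering $\mathbb U$, and averages $g_1,\dots,g_q$ of $\mathcal T$, such that $g_j\ge c$ on $W_j$ for each $j$;*

(ii) *there are $f_1,\dots,f_{n+1}\in\mathcal T$ and a probability vector $\lambda$ such that*

$$\sum_{j=1}^{n+1}\lambda_jf_j(u)\ge c\qquad\text{for all }u\in\mathbb U.$$

For a function $g$, let $\underline g(u)=\sup_W\inf_Wg$, where $W$ runs over the neighbourhoods of $u$ in $\mathbb U$.

COROLLARY 1. *Let $\mathcal T$ be admissible.*

(a) *For every average $g$ there is an $(n+1)$-mixture $h$ with $\inf h\ge\inf g$.*

(b) *If $\mathbb U$ is compact, then some $(n+1)$-mixture has a positive infimum if and only if for every $u\in\mathbb U$ there is an average $g$ with $\underline g(u)>0$.*

*Proof.* For (a), take $q=1$ and $c=\inf g$, if this is finite. In (b), the condition gives each point an open neighbourhood on which some average has a positive infimum. Take a finite subcover, and let $c$ be the least of the corresponding infima. The converse is clear. ■

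REMARK 3. Since $\underline f=f$ for lower semicontinuous $f$, part (b) contains Radzik's theorem. Local conditions resembling (i) appear in the theory of discontinuous games (Reny (1999)). Part (a) is a counterpart of the theorem of Richter (1957) on reproducing finitely many integrals by finitely many atoms. Here infinitely many inequalities are preserved.

The main difficulty lies in passing from an average to a mixture with no loss in $c$. We first show that countably many points suffice to test all mixtures.

LEMMA 3. *Let $\mathcal T$ be admissible, and suppose that every mixture of $\mathcal T$ takes a negative value. Then there is a countable set $D\subset\mathbb U$ such that every mixture takes a negative value on $D$.*

*Proof.* Let $\mathcal C$ be the admissible family of all mixtures, and put $M=\prod_i(n_i+1)$. We claim that for each nonempty finite $\mathcal G\subset\mathcal C$ there are points $x^1(\mathcal G),\dots,x^M(\mathcal G)$ of $\mathbb U$ such that every $g\in\mathcal G$ is negative at one of them.

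Let $G=G^1+\dots+G^s$ be the vector of the members of $\mathcal G$, decomposed as in Definition 3. The set $\operatorname{conv}G(\mathbb U)$ meets the open negative orthant, since otherwise a separating hyperplane would give a nonnegative mixture. So there is a finitely supported probability measure $\mu$ for which all coordinates of $\int G\,d\mu=\sum_i\int G^i\,d\mu_i$ are negative. Here the $\mu_i$ are the marginals of $\mu$.

Suppose that $\mu_i$ has at least $n_i+2$ atoms. By Radon's theorem, two disjoint sets $I,J$ of atoms have a common point $w$ in their convex hulls. Proposition 1(a) gives probability measures $\pi$ on $I$ and $\pi'$ on $J$ with

$$G^i(w)\le\int G^i\,d\pi,\qquad G^i(w)\le\int G^i\,d\pi'.$$

Take the largest $\sigma,\tau$ with $\sigma\pi\le\mu_i$ and $\tau\pi'\le\mu_i$, and replace $\mu_i$ by

$$\mu_i-\sigma\pi-\tau\pi'+(\sigma+\tau)\delta_w.$$

This removes at least two atoms, adds at most one, and does not increase $\int G^i\,d\mu_i$. Eventually each $\mu_i$ has at most $n_i+1$ atoms. The atoms of the product measure prove the claim.

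Now take an ultrafilter on the set of all such $\mathcal G$ which contains $\{\mathcal G:g\in\mathcal G\}$ for every $g\in\mathcal C$. We say "for most $\mathcal G$" when referring to this ultrafilter.

Fix $i\le s$ and $l\le M$. Call $B\subset\mathbb R^{n_i}$ *large* if $x^l_i(\mathcal G)\in B$ for most $\mathcal G$. Let $E$ be a large affine subspace of least dimension, and let $D_{il}$ be a countable dense subset of $E\cap U_i$. If $B\subset U_i$ is large and convex, then $B\cap E$ is large, so its affine hull is $E$. It therefore has interior points relative to $E$. Thus every large convex subset of $U_i$ meets $D_{il}$.

Put $D_i=\bigcup_lD_{il}$ and $D=\prod_iD_i$. Let $g=\sum_ig^i\in\mathcal C$ and $c_i=\inf_{D_i}g^i$. By the claim, there is an $l$ such that $g(x^l(\mathcal G))<0$ for most $\mathcal G$. The convex set $\{g^i<c_i\}$ misses $D_{il}$, so $g^i(x^l_i(\mathcal G))\ge c_i$ for most $\mathcal G$. Choosing one $\mathcal G$ which satisfies all these $s+1$ conditions, we get

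$$\inf_Dg=\sum_ic_i\le g(x^l(\mathcal G))<0.\qquad■$$

In the next lemma we iterate Theorem 1 and follow the splittings by a martingale. The use of martingales in place of compactness is familiar from Choquet theory (Edgar (1975)).

LEMMA 4. *Let $\mathcal T$ be admissible, and suppose that some average is nonnegative on $\mathbb U$. Then for every nonempty countable $D\subset\mathbb U$, some $(n+1)$-mixture is nonnegative on $D$.*

*Proof.* Let $g=\int_0^1h_t\,dt\ge0$. For a probability measure $\nu$ on $[0,1]$, write $h_\nu(u)=\int h_t(u)\,d\nu(t)$ and $V(\nu)=\inf_{\mathbb U}h_\nu$ whenever these make sense. Let $\mathcal M_k$ consist of the convex combinations of at most $n+1$ uniform distributions on dyadic intervals of length $2^{-k}$.

Every $\nu\in\mathcal M_k$ is a convex combination of uniform distributions on dyadic intervals of length $2^{-k-1}$. The corresponding averages form a finite admissible family. If $V(\nu)$ is finite, Theorem 1 therefore gives a finite convex decomposition

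$$\nu=\sum_jt_j\nu^j,\qquad V(\nu)=\sum_jt_jV(\nu^j),\qquad\nu^j\in\mathcal M_{k+1}.$$

Start with Lebesgue measure $\nu_0$. Given $\nu_k$, fix such a decomposition of it and let $\nu_{k+1}=\nu^j$ with probability $t_j$. Each random measure $\nu_k$ takes finitely many values. With respect to the natural filtration $(\mathcal F_k)$, both $V(\nu_k)$ and $\int\varphi\,d\nu_k$, for any Lebesgue integrable $\varphi$, are martingales.

Apply the martingale convergence theorem to a countable dense set of functions $\varphi\in C[0,1]$. It shows that almost surely $\nu_k$ converges weakly to a random probability measure $\nu_\infty$.

The support of $\nu_\infty$ has at most $n+1$ points. Otherwise $n+2$ open sets at positive mutual distances would all have positive $\nu_k$-measure for large $k$. This is impossible, since $\nu_k$ is carried by $n+1$ intervals of length $2^{-k}$.

For $A\in\mathcal F_k$ and continuous $\varphi$, bounded convergence gives

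$$\mathbb E\Big[1_A\int\varphi\,d\nu_\infty\Big]=\mathbb E\Big[1_A\int\varphi\,d\nu_k\Big].\tag{9}$$

The two sides are integrals of $\varphi$ against finite Borel measures, which must therefore coincide. These measures are dominated by $\mathbb E\nu_k=\nu_0$. Hence (9) holds for every Lebesgue integrable Borel function $\varphi$. By Lévy's theorem, for each such $\varphi$,

$$\int\varphi\,d\nu_k=\mathbb E\Big[\int\varphi\,d\nu_\infty\,\Big|\,\mathcal F_k\Big]\longrightarrow\int\varphi\,d\nu_\infty\quad\text{a.s. and in }L^1.$$

As $D$ is countable, all the functions $t\mapsto h_t(u)$, $u\in D$, are Borel outside one Borel null set $Z$. By (9), $\nu_\infty(Z)=0$ almost surely. Consequently, almost surely $h_{\nu_k}(u)\to h_{\nu_\infty}(u)$ for all $u\in D$.

Fix $u^0\in D$. The nonnegative martingale $h_{\nu_k}(u^0)-V(\nu_k)$ converges almost surely. By Fatou's lemma, its limit has mean at most $g(u^0)-V(\nu_0)$. Since $\mathbb Eh_{\nu_\infty}(u^0)=g(u^0)$, it follows that $V(\nu_k)$ converges almost surely to an integrable variable $V_\infty$ with

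$$\mathbb EV_\infty\ge V(\nu_0)\ge0.$$

Thus $V_\infty\ge0$ with positive probability. Also $h_{\nu_\infty}\ge V_\infty$ on $D$ almost surely, because $h_{\nu_k}\ge V(\nu_k)$. So some realization of $h_{\nu_\infty}$ is the required mixture. ■

*Proof of Theorem 4.* Clearly (ii) implies (i), with $q=1$. Assume (i). Subtracting $c$ from all members, we may take $c=0$.

We first show that some mixture $g_\lambda=\sum_j\lambda_jg_j$ is nonnegative on $\mathbb U$. Suppose not, and let $\Delta$ be the simplex of probability vectors in $\mathbb R^q$. By Remark 1 and Lemma 1, there is a continuous $\phi:\Delta\to\mathbb U$ with $g_\lambda(\phi(\lambda))<0$ for all $\lambda$. A partition of unity subordinate to $W_1,\dots,W_q$ is a continuous map $\psi:\mathbb U\to\Delta$ with $g_{\psi(u)}(u)\ge0$ for all $u$. By Brouwer's theorem $\psi\circ\phi$ has a fixed point, and at this point the two inequalities contradict each other.

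Hence $\mathcal T$ has a nonnegative average. If every mixture of $\mathcal T$ took a negative value, the set $D$ from Lemma 3 would contradict Lemma 4. So some mixture of $\mathcal T$ is nonnegative on $\mathbb U$, and Theorem 1 replaces it by a nonnegative $(n+1)$-mixture. ■

**6. Examples.** The first two examples concern Theorem 4. The other two concern Theorems 2 and 3.

EXAMPLE 1. The number $n+1$ cannot be lowered. The $n+1$ barycentric coordinates on an $n$-simplex have mean $1/(n+1)$, but each of their $n$-mixtures vanishes at a vertex.

EXAMPLE 2. Neither "open" nor "finitely many" can be omitted from (i).

On $[-1,1]$ let $f(u)=u-1$ for $u<0$ and $f(u)=u+1$ for $u\ge0$. As $f$ is strictly increasing, (1) holds with equality for some $p\in(0,1)$, so $\{f,-f\}$ is pairwise poorly convex. We have $f\ge1$ on $[0,1]$ and $-f\ge1$ on $[-1,0)$. Yet every mixture is a multiple of $f$, and none is positive everywhere. In particular, semicontinuity cannot simply be deleted from Radzik's theorem.

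On $\mathbb R$, let $f_k(u)=k-u$ for $k\in\mathbb N$. Then $f_k\ge0$ on $(-\infty,k)$, and these open sets cover $\mathbb R$. However, no mixture is bounded below.

EXAMPLE 3. Let $S$ be an $(n-1)$-simplex with barycentric coordinates $x_1,\dots,x_n$, and let $\mathbb U=S\times[0,1]$. Consider the $2n$ convex functions

$$f_j(x,y)=x_j-\frac1n+y,\qquad h_j(x,y)=\begin{cases}x_j&\text{if }y=0,\\0&\text{if }y>0,\end{cases}\qquad j=1,\dots,n.$$

Their sum is positive. Suppose that $\sum_ja_jf_j+\sum_jb_jh_j>0$ with nonnegative coefficients. Letting $y\downarrow0$ over the $j$th vertex of $S$ gives $a_j\ge\frac1n\sum_ia_i$. So all $a_j$ are equal, and the values for $y>0$ show that they are positive. The vertices with $y=0$ then give $b_j>0$ for all $j$. Hence all $2n$ functions are needed.

EXAMPLE 4. Theorem 3 fails for pairwise quasi-convex families, even for continuous ones on a closed disc $\mathbb U\subset\mathbb R^2$.

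By Erdős (1963), there is a tournament on some set $\{1,\dots,m\}$ in which any four vertices are all beaten by a common vertex. For $0<\varepsilon<1$ put

$$h_{jj}=-1,\qquad h_{ij}=\varepsilon\ \text{ if }j\text{ beats }i,\qquad h_{ij}=1/\varepsilon\ \text{ if }i\text{ beats }j.$$

Choose affine functions $\ell_j$ such that the sets $\{\ell_j>0\}$ are nonempty disjoint caps of the disc, and let $f_i=\sum_jh_{ij}\ell_j^+$.

Then $f_\lambda=\sum_jc_j\ell_j^+$ with $c_j=\sum_i\lambda_ih_{ij}$. At most one $c_j$ is negative, since $c_j,c_k<0$ would give $\lambda_j>h_{kj}\lambda_k>h_{kj}h_{jk}\lambda_j=\lambda_j$. It follows that each nonempty sublevel set of $f_\lambda$ is an intersection of the disc with half-planes. So the family is pairwise quasi-convex.

For the barycentre $\lambda^*$ all $c_j$ are positive, and hence $F(u^*)=0$. Suppose that the conclusion of Theorem 3 holds. Then $\sum_i\lambda_ih_{ij}\ge0$ whenever $\lambda\ge0$ and $\sum_i\lambda_ia_i=0$. By Farkas' lemma, there are $\xi_j\in\mathbb R^2$ with $a_i\cdot\xi_j\le h_{ij}$ for all $i,j$. The vectors $(a_i\cdot\xi_j)_{i\le m}$ have norm at least $1$, and they lie in a two-dimensional subspace of $H=\{w:\sum_iw_i=0\}$.

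If this happened for arbitrarily small $\varepsilon$, we could normalize and pass to a limit. We would get a plane $E\subset H$ and unit vectors $w^j\in E$ with $w^j_i\le0$ whenever $j$ beats $i$. The coordinate functionals span $E^*$ and have sum zero, so they span it positively. By Steinitz's theorem, four of them already do so. A vertex $j$ beating these four gives $w^j=0$, a contradiction.

Property (4) passes to uniform limits. Hence for small $\varepsilon$ this family, which is covered by Theorem 4, is not even a uniform limit of pairwise poorly convex families of lower semicontinuous functions.

**7. Application to an equilibrium problem.** Consider a game of $N\ge2$ players with nonempty convex Borel strategy sets $X_i\subset\mathbb R^{n_i}$ and bounded Borel payoffs $K_i$. The payoffs are extended to mixed strategies by integration. As usual, the index $-i$ refers to all players except $i$. A profile $\mu=(\mu_1,\dots,\mu_N)$ of Borel probability measures is an *equilibrium* if $K_i(x_i,\mu_{-i})\le K_i(\mu)$ for all $i$ and $x_i\in X_i$.

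We say that player $i$ satisfies *condition* (Q) if the functions $-K_i(\cdot,x_{-i})$ form a pairwise quasi-convex family on $X_i$.

**THEOREM 5.** *Let $\mu$ be an equilibrium of such a game, and let all players other than $j$ satisfy* (Q). *Then $\mu_j$ can be replaced by a distribution supported on at most*

$$1+\sum_{i\ne j}n_i$$

*points, so that the new profile is an equilibrium with the same payoff to player $j$. If all players satisfy* (Q), *then there is an equilibrium in which these bounds hold for all $j$ simultaneously.*

*Proof.* The Borel set $B=\{y\in X_j:K_j(y,\mu_{-j})=K_j(\mu)\}$ has $\mu_j$-measure one. For $y\in B$ and $i\ne j$ put

$$f^i_y(x_i)=K_i(y,\mu_{-j})-K_i(x_i,y,\mu_{-ij}),$$

where $\mu_{-ij}$ lists the strategies of the players other than $i$ and $j$. By Proposition 1(b), the functions $f_y=\sum_{i\ne j}f^i_y$ form an admissible family on $\prod_{i\ne j}X_i$. Since $\mu$ is an equilibrium, $\int_Bf_y\,d\mu_j(y)\ge0$.

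Corollary 1(a) gives a distribution $\beta$ on $B$, with the stated number of atoms, such that the functions $f^i_\beta=\int f^i_y\,d\beta(y)$ satisfy $\sum_{i\ne j}\inf f^i_\beta\ge0$. But $\int f^i_\beta\,d\mu_i=0$, so each infimum is at most zero. Hence all of them are zero. This means that each $\mu_i$, $i\ne j$, is a best reply in the profile $(\beta,\mu_{-j})$. So is $\beta$, with payoff $K_j(\mu)$, because it is carried by $B$.

For the last assertion, make the replacement for $j=1,\dots,N$ in turn. ■

REMARK 4. For bounded Borel payoffs, the case $N=2$ gives Theorems 15 and 16 of Radzik (2020) without their compactness and semicontinuity assumptions. The exactness of Corollary 1(a) matters here. The regret functions $f_y$ satisfy the positivity hypothesis of Radzik's theorem in general only after an $\varepsilon>0$ is added, and the atoms obtained in that way depend on $\varepsilon$.

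**8. Concluding remarks.** Theorem 4 shows that for admissible families the bound $n+1$ does not depend on semicontinuity or compactness. In Radzik's theorem, those assumptions are needed only to turn the pointwise hypothesis into the local condition (i).

Two questions remain open here. For pointwise positive mixtures of pairwise quasi-convex families, Theorem 2 and Example 3 show that the optimal number of functions is $2n$ or $2n+1$, but we have not decided which. We also do not know whether Theorem 3 holds for pairwise poorly convex families without lower semicontinuity.
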